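\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Tr}{Tr}
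\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Recovery Guarantee\\ for Recommendation from Non-Uniform Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation engine must predict a whole table of user-product preferences from entries that
are revealed at very uneven rates. Chen and Bayati (2021) proposed a weighted trace-norm penalized
regression for this task and bounded its prediction error. Their proof follows the standard route,
which obtains restricted strong convexity from a Talagrand-type concentration inequality and a
peeling argument. We give a proof that uses neither. We subtract a multiple of the trace norm from
the empirical process before taking its supremum. That supremum is nonnegative and has an
exponentially small mean, so Markov's inequality controls it. Beyond basic linear algebra and
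probability, the only result we quote is the Golden--Thompson inequality. The argument gives the
full theorem, with a better dependence on the weights and no condition on the sample size.

\medskip\noindent
\emph{Key words}: recommender systems, matrix completion, non-uniform sampling, weighted trace norm,
restricted strong convexity
\end{abstract}

\section{Introduction}

Online platforms decide what to show a customer by extrapolating from earlier ratings and purchases.
These records are sparse and unbalanced: a few active customers and popular products account for
much of the data. Matrix completion deals with the sparsity by assuming a low-rank preference matrix
and penalizing its trace norm. To deal with the imbalance, \citet{SS} and \citet{Foygel} rescaled
the rows and columns inside the penalty.

\citet{CB} allowed a separate weight for every entry. Their main theorem bounds the prediction error
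for an arbitrary positive weight matrix, and their NU-Recommend algorithm chooses weights that make
the bound small. The proof occupies five appendices, and its hardest part is \emph{restricted strong
convexity} (RSC). This property says that an error matrix that is small on the observed entries is
small on a fresh entry too, unless it is spiky or has a large trace norm. To establish it, they
truncate the observations, cut a restricted set of matrices into shells, apply Massart's version of
Talagrand's concentration inequality on each shell, and sum the failure probabilities. This use of
shells is called peeling. We show that a single first-moment calculation can replace these steps.

\subsection{Our approach and contributions}

\paragraph{RSC from Markov's inequality.}
Let $Q(\bD)$ and $Q_n(\bD)$ be the population and sample mean squared errors associated with an
error matrix $\bD$. For an explicit $\mu$, we prove that with high probability
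\begin{equation}\label{eq:rsc}
Q(\bD)\le Q_n(\bD)+\mu\,\|\bD\|_\infty\|\bD\|_*\qquad\text{for all matrices }\bD .
\end{equation}
Consider the supremum of $Q(\bD)-Q_n(\bD)-c\|\bD\|_*$ over $\|\bD\|_\infty\le1$. Symmetrization and
contraction replace $Q-Q_n$ by a random linear form $\langle\bS,\bD\rangle$ and leave the penalty
as it is. The new supremum is \emph{exactly zero} unless $\|\bS\|_\op>c$, which is a rare event. So
the original supremum has an exponentially small mean, and no concentration inequality for it is
needed. The penalty handles all values of $\|\bD\|_*$ at once, so no peeling is needed either.

\paragraph{One random matrix estimate.}
We control both $\bS$ and the noise by one exponential moment bound. Its proof is short because each
observation involves a single entry. It replaces the matrix Bernstein inequality for unbounded
summands and the two lemmas that \citet{CB} derive from it. It also makes truncation unnecessary.

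\paragraph{The full guarantee.}
Inequality \eqref{eq:rsc} has no restricted set and no remainder term, and a few lines of algebra
lead from it to the theorem. They apply both with and without an entrywise constraint on the
estimator.

\subsection{Other related work}

The analysis of matrix completion through spikiness and RSC is due to \citet{NW}, who used covering
arguments and peeling. \citet{Klopp} gave a shorter proof by symmetrization, contraction, Massart's
inequality and peeling. \citet{HB} added truncation to reach unbounded designs, and \citet{CB}
follow them. The statements closest to \eqref{eq:rsc} that we know are in
\citet[Chapter~10]{Wainwright} and \citet[Lemma~3.4]{LW}. They contain the same product
$\|\bD\|_\infty\|\bD\|_*$, together with remainder terms, and are proved by peeling in both norms.
\citet{LW} also remove the logarithmic factor from the rate, which we do not attempt. Talagrand's
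inequality with peeling is still the method in recent work such as \citet{WW}.

Two earlier arguments avoid this machinery but prove different results. \citet{KLT} put the
population quadratic form into the objective, which changes the estimator so that RSC is not needed.
\citet{Davenport} apply Markov's inequality to high moments of a supremum over a fixed trace-norm
ball, and obtain a squared error of order $n^{-1/2}$ rather than $n^{-1}$.

Our tools are borrowed. Carrying a penalty through symmetrization and contraction is done by
\citet{LR} for aggregation and by \citet{MC} for quantile trend filtering, and the offset complexity
of \citet{LRS} is a related device. The contraction principle is from \citet{LT}, and we reproduce
the proof, as in \citet{MZ}, that allows an additive term. The exponential moment bound uses the
method of \citet{AW}, which \citet{Gross} and \citet{Recht} applied to matrix completion. The
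deterministic step uses the decomposition of \citet{RFP}, as do the earlier RSC-based proofs. Our
contribution is the observation that the mean of one penalized supremum already yields
\eqref{eq:rsc} with an exponentially small failure probability, and the resulting proof of the
theorem.

\subsection{Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:est} defines the estimator and states
the guarantee. Section~\ref{sec:steps} divides the argument into three steps, and
Section~\ref{sec:concl} concludes. The appendices contain complete proofs.

\section{Model and Problem}\label{sec:model}

The unknown preference matrix is $\bB^*\in\mathbb{R}^{d_r\times d_c}$, and $d=d_r\vee d_c\ge2$. Here
$\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$. We write $\circ$ for the entrywise
product and $\langle\bA,\bB\rangle=\Tr(\bA\bB^\top)$. The entrywise maximum, Frobenius, trace and
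operator norms satisfy
\[
\|\bA\|_\infty\le\|\bA\|_F\le\|\bA\|_*\le\sqrt{\rank\bA}\,\|\bA\|_F,
\qquad \langle\bA,\bB\rangle\le\|\bA\|_\op\|\bB\|_* .
\]

\subsection{Data Generating Model}

For $i=1,\dots,n$ we observe
\[
\bX_i=\xi_i\,e_{j_i}e_{k_i}^\top\qquad\text{and}\qquad y_i=\langle\bB^*,\bX_i\rangle+\epsilon_i ,
\]
where the $e_j$ are standard basis vectors. All positions $(j_i,k_i)$, multipliers $\xi_i$ and noise
terms $\epsilon_i$ are mutually independent.

\begin{assumption}\label{as:tails}
The $\xi_i$ are identically distributed, with $\E\xi_i^2=s^2$ and $\E e^{\xi_i^2/(4s^2)}\le2$, where
$1\le s\le\sqrt{d_rd_c}$. The noise satisfies $\E\epsilon_i=0$ and
$\E e^{\epsilon_i^2/(4\sigma^2)}\le2$ for some $\sigma>0$.
\end{assumption}

This covers the three designs in \citet{CB}: $\xi_i=1$ in their main text, and $\xi_i=d$ or
$\xi_i\sim\mathcal N(0,d^2)$ for square matrices in their Appendix~D. It also covers the
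$\mathcal N(0,\sigma^2)$ noise that their proof assumes.

\subsection{General Sampling Model}

\begin{assumption}\label{as:sampling}
Each position equals $(j,k)$ with probability $\bP_{jk}$, and $\bP_{jk}\ge\pmin>0$ for all $j,k$.
\end{assumption}

No other structure is imposed on $\bP$. Note that $\pmin\le1/(d_rd_c)$, so $\pmin\le1/s^2$ and
$\pmin\le1/d$.

\subsection{Our Problem}

Let $\Pi$ be the law of $\bX_1$. We want to bound the prediction error
$\|\widehat\bB-\bB^*\|_{L^2(\Pi)}^2$, where
\[
\|\bB\|_{L^2(\Pi)}^2=\E\langle\bB,\bX_1\rangle^2=s^2\sum_{j,k}\bP_{jk}\bB_{jk}^2 .
\]

\section{The Weighted Estimator}\label{sec:est}

Fix a weight matrix $\bW$ with positive entries, and let $l\ge1$ satisfy
\[
1/l\le\bP_{jk}/\bW_{jk}\le l\qquad\text{for all }j,k .
\]
We work with $\bN=\sqrt{\bW}\circ\bB$, where the root is entrywise, and with
$\tilde\bX_i=\bX_i/\sqrt{\bW_{j_ik_i}}$, so that
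$\langle\bN,\tilde\bX_i\rangle=\langle\bB,\bX_i\rangle$. The objective analyzed by \citet{CB}
is\footnote{Their Section~3 first displays the penalty with $\bW$ in place of $\sqrt{\bW}$. Their
theorem, solver and proof all use $\sqrt{\bW}$.}
\[
\mathcal L(\bN)=\frac1n\sum_{i=1}^n\big(y_i-\langle\bN,\tilde\bX_i\rangle\big)^2+\lambda\|\bN\|_* .
\]
Put $\bN^*=\sqrt{\bW}\circ\bB^*$ and $\widehat\bN=\sqrt{\bW}\circ\widehat\bB$. We require of the
estimator only that
\begin{equation}\label{eq:good}
\mathcal L(\widehat\bN)\le\mathcal L(\bN^*).
\end{equation}
Any minimizer of $\mathcal L$ qualifies, whether over all matrices or over a set containing $\bN^*$.

\subsection{Main Result: Recovery Guarantee}

Let $\tilde r=\rank\bN^*$, and let $n^*$ be any number with $n^*\ge d^2\|\bN^*\|_\infty$. We assume
$\bB^*\ne0$; this is used only in the small-sample case of Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:main}
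Let Assumptions~\ref{as:tails} and~\ref{as:sampling} hold. Take any $n\ge1$, $\rho\ge\log d$ and
$K\ge80$, and set
\[
\lambda=K(\sigma\vee n^*)\sqrt{\frac{\rho\,l\,d}{n\pmin}},\qquad C_1=8(K+512)^2 .
\]
With probability at least $1-e^{-\rho}$, every $\widehat\bB$ satisfying \eqref{eq:good} obeys
\begin{equation}\label{eq:main}
\|\widehat\bB-\bB^*\|_{L^2(\Pi)}^2\le C_1\,(\sigma^2\vee{n^*}^2)\,\frac{d\rho\,l^3\,\tilde r}{n\pmin}.
\end{equation}
On the same event, if also $d^2\|\widehat\bN\|_\infty\le n^*$, the right-hand side can be divided by
$s^2$.
\end{theorem}

Theorem~1 of \citet{CB} is \eqref{eq:main} with $l^4$ in place of $l^3$, for the same form of
$\lambda$, under the extra condition $n\ge C_3\log^2\!\big(l^2/(\pmin d)\big)\log d/(\pmin d)$. Since
$l\ge1$, it follows from Theorem~\ref{thm:main}.

\begin{remark}
The program in \citet{CB} has no entrywise constraint, but their Appendix~A uses an entrywise bound
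on $\widehat\bN$, which \citet{HB} assume explicitly. Theorem~\ref{thm:main} covers both readings,
and with the constraint it gains a factor $d^2$ when $s=d$. For example, take $d_r=d_c=s=d$,
$\bP_{jk}=\bW_{jk}=d^{-2}$ and $n^*=d\|\bB^*\|_\infty$. The second claim then reads
\[
\|\widehat\bB-\bB^*\|_F^2\le C_1\big(\sigma^2\vee d^2\|\bB^*\|_\infty^2\big)\frac{\tilde r d\rho}{n},
\]
which is the near-optimal rate of \citet{NW} and \citet{HB}.
\end{remark}

\begin{remark}\label{rem:variance}
The main text of \citet{CB}, where $\xi_i=1$, asks only that the noise be centered with variance at
most $\sigma^2$, and it states the theorem for some $\rho\ge\log d$. This reading is covered too. In
that model \eqref{eq:main} holds with $\rho=\log d$ and probability at least $1-1/d$ whenever
$n\ge\log d/(\pmin d)$; see the end of Appendix~\ref{app:thm}.
\end{remark}

\section{Key Steps of the Analysis}\label{sec:steps}

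For a matrix $\bD$, define
\[
Q_n(\bD)=\frac1n\sum_{i=1}^n\langle\bD,\tilde\bX_i\rangle^2,\qquad
Q(\bD)=s^2\sum_{j,k}\frac{\bP_{jk}}{\bW_{jk}}\bD_{jk}^2,\qquad
\bSig=\frac1n\sum_{i=1}^n\epsilon_i\tilde\bX_i .
\]
Then $\E Q_n(\bD)=Q(\bD)$ for each fixed $\bD$, and
\begin{equation}\label{eq:Q}
Q(\widehat\bN-\bN^*)=\|\widehat\bB-\bB^*\|_{L^2(\Pi)}^2,\qquad
\frac{s^2}{l}\|\bD\|_F^2\le Q(\bD)\le s^2l\,\|\bD\|_F^2 .
\end{equation}
From now on $\rho\ge\log d$ is fixed and $\delta=\sqrt{d\rho/(n\pmin)}$.

\paragraph{Step 1 (A deterministic bound).}
Inequality \eqref{eq:rsc} controls the error as soon as the penalty dominates the noise.

\begin{proposition}\label{prop:det}
Suppose that \eqref{eq:rsc} holds for some $\mu\ge0$, that $\lambda>0$, and that
$\lambda\ge4\|\bSig\|_\op$. Then every $\widehat\bB$ satisfying \eqref{eq:good} obeys
\[
\|\widehat\bB-\bB^*\|_{L^2(\Pi)}^2\le\frac{8l\tilde r}{s^2}\,(\lambda+2\mu\kappa)^2,
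\qquad\text{where }\kappa=\|\widehat\bN-\bN^*\|_\infty\wedge\|\bN^*\|_F .
\]
\end{proposition}

\paragraph{Step 2 (Two probabilistic bounds).}
The first lemma supplies \eqref{eq:rsc}.

\begin{lemma}[RSC]\label{lem:rsc}
If $n\ge\rho/(\pmin d)$, then \eqref{eq:rsc} holds with $\mu=128\,s^2l\delta$ with probability at
least $1-e^{-2\rho}$.
\end{lemma}

The second is used twice, once to prove Lemma~\ref{lem:rsc} and once to bound $\bSig$.

\begin{lemma}\label{lem:op}
Suppose $n\ge\rho/(\pmin d)$. Let $\eta_1,\dots,\eta_n$ be independent of each other and of the
positions, with $\E\eta_i=0$ and $\E e^{|\eta_i|}\le2$. Let $\bA$ be a fixed matrix and $b>0$ a
number with $\sqrt{\bP_{jk}}\,|\bA_{jk}|\le b$ for all $j,k$. Put
\[
\bS=\frac1n\sum_{i=1}^n\eta_i\bA_{j_ik_i}e_{j_i}e_{k_i}^\top,\qquad u=b\sqrt{d\rho/n}.
\]
Then $\E\exp\big(\rho\|\bS\|_\op/u\big)\le e^{3\rho}$.
\end{lemma}

\paragraph{Step 3 (A concrete bound).}
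When $n\ge\rho/(\pmin d)$, the two lemmas verify the hypotheses of Proposition~\ref{prop:det}, and
the two terms in the definition of $\kappa$ give the two claims of Theorem~\ref{thm:main}. For
smaller $n$, the penalty alone keeps $\widehat\bN$ small enough.

\section{Conclusions}\label{sec:concl}

The recovery guarantee behind NU-Recommend follows from the usual trace-norm decomposition, one
exponential moment, and Markov's inequality for a penalized supremum. The proof of
Lemma~\ref{lem:rsc} uses little about the trace norm: it dominates the entrywise maximum, it is at
most $d^2$ times that maximum, and its dual norm is controlled by Lemma~\ref{lem:op}. It would be
natural to try the same argument for other penalties with such properties. As in \citet{CB}, the
weights here are fixed in advance, and a guarantee for weights learned from the same sample would
need a further argument.

\appendix

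\section{Proof of Proposition~\ref{prop:det}}

Put $\bD=\widehat\bN-\bN^*$ and $m=\sqrt{2\tilde r}\,\big(\|\bD\|_F\wedge\|\bN^*\|_F\big)$. Let $\bU$
and $\bV$ be the orthogonal projections onto the column and row spaces of $\bN^*$. Split $\bD$ into
the orthogonal parts
\[
\bD_1=\bU\bD+(\bI-\bU)\bD\bV\qquad\text{and}\qquad\bD_2=(\bI-\bU)\bD(\bI-\bV).
\]
Since $\rank\bD_1\le2\tilde r$, we have $\|\bD_1\|_*\le\sqrt{2\tilde r}\|\bD\|_F$. The column and row
spaces of $\bD_2$ are orthogonal to those of $\bN^*$, so
$\|\bN^*+\bD_2\|_*=\|\bN^*\|_*+\|\bD_2\|_*$. Hence
\[
\|\widehat\bN\|_*-\|\bN^*\|_*\ge\|\bD_2\|_*-\|\bD_1\|_*\ge\|\bD\|_*-2\|\bD_1\|_* .
\]
By the triangle inequality the left side is also at least $\|\bD\|_*-2\|\bN^*\|_*$. It is therefore
at least $\|\bD\|_*-2m$. Expanding the squares in \eqref{eq:good} now gives
\[
0\le Q_n(\bD)\le2\langle\bSig,\bD\rangle-\lambda\big(\|\bD\|_*-2m\big)
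\le2\lambda m-\frac\lambda2\|\bD\|_* .
\]
Thus $Q_n(\bD)\le2\lambda m$ and $\|\bD\|_*\le4m$. Because $\|\bD\|_\infty\le\|\bD\|_F$, we also have
$m\|\bD\|_\infty\le\sqrt{2\tilde r}\,\kappa\|\bD\|_F$. So \eqref{eq:rsc} yields
\[
Q(\bD)\le2\lambda m+4\mu m\|\bD\|_\infty\le2\sqrt{2\tilde r}\,(\lambda+2\mu\kappa)\,\|\bD\|_F .
\]
By \eqref{eq:Q}, $\|\bD\|_F\le\sqrt{l\,Q(\bD)}/s$, and the claim follows. \qed

\section{Proof of Lemma~\ref{lem:rsc}}

All suprema are over the cube $\{\|\bD\|_\infty\le1\}$. Put $u=16s^2l\delta$, so that $\mu=8u$, and
define
\[
Z=\sup_{\bD}\big\{Q(\bD)-Q_n(\bD)-7u\|\bD\|_*\big\}.
\]
Taking $\bD=0$ shows that $Z\ge0$. We will prove that $\E Z\le ue^{-2\rho}$.

\paragraph{Symmetrization.}
Write $g_i(\bD)=\xi_i^2\bD_{j_ik_i}^2/\bW_{j_ik_i}$, so that $Q_n=\frac1n\sum_ig_i$. Let $g_i'$ be
independent copies of the $g_i$, and let $\zeta_i$ be independent uniform signs. By Jensen's
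inequality and the symmetry of $g_i'-g_i$,
\begin{align*}
\E Z&\le\E\sup_{\bD}\Big\{\frac1n\sum_i\zeta_i\big(g_i'(\bD)-g_i(\bD)\big)-7u\|\bD\|_*\Big\}\\
&\le\E\sup_{\bD}\Big\{\frac2n\sum_i\zeta_ig_i(\bD)-7u\|\bD\|_*\Big\}.
\end{align*}
For the second line, give half of the penalty to each of the two sums and take their suprema
separately. The two suprema have the same law.

\paragraph{Contraction.}
Let $G$ be a bounded function on the cube, $h\ge0$, and $\zeta$ a uniform sign. Since
$x^2-y^2\le2|x-y|$ on $[-1,1]$,
\begin{align*}
\E\sup_{\bD}\big\{G(\bD)+\zeta h\bD_{jk}^2\big\}
&=\tfrac12\sup_{\bD,\bD'}\big\{G(\bD)+G(\bD')+h\big(\bD_{jk}^2-(\bD'_{jk})^2\big)\big\}\\
&\le\tfrac12\sup_{\bD,\bD'}\big\{G(\bD)+G(\bD')+2h\,|\bD_{jk}-\bD'_{jk}|\big\}\\
&=\E\sup_{\bD}\big\{G(\bD)+2\zeta h\bD_{jk}\big\}.
\end{align*}
The last step holds because we may swap $\bD$ and $\bD'$ to drop the absolute value. Apply this to
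$\zeta_1,\dots,\zeta_n$ in turn, each time conditioning on all other variables. We obtain
\[
\E Z\le\E\sup_{\bD}\big\{\langle\bS,\bD\rangle-7u\|\bD\|_*\big\},
\qquad\text{where }\bS=\frac4n\sum_i\frac{\zeta_i\xi_i^2}{\bW_{j_ik_i}}\,e_{j_i}e_{k_i}^\top .
\]

\paragraph{Markov's inequality.}
Lemma~\ref{lem:op} applies to this $\bS$ and this $u$, with $\eta_i=\zeta_i\xi_i^2/(4s^2)$,
$\bA_{jk}=16s^2/\bW_{jk}$ and $b=16s^2l/\sqrt{\pmin}$. On the cube,
$\|\bD\|_*\le\sum_{j,k}|\bD_{jk}|\le d^2$. Also $x_+\le e^{\rho x}$ for all real $x$, because
$e^y\ge ey$ and $\rho\ge\log2>1/e$. Therefore
\[
\E Z\le d^2\,\E\big(\|\bS\|_\op-7u\big)_+
\le d^2u\,\E e^{\rho(\|\bS\|_\op/u-7)}\le d^2u\,e^{-4\rho}\le u\,e^{-2\rho}.
\]
By Markov's inequality, $Z\le u$ with probability at least $1-e^{-2\rho}$. On that event, take any
$\bD$ with $\|\bD\|_\infty=1$. Then $\|\bD\|_*\ge1$, so
\[
Q(\bD)-Q_n(\bD)\le7u\|\bD\|_*+u\le8u\|\bD\|_* .
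\]
Both sides of \eqref{eq:rsc} are homogeneous of degree two, so it holds for every $\bD$. \qed

\section{Proof of Lemma~\ref{lem:op}}

We use the Golden--Thompson inequality \citep[Section~IX.3]{Bhatia}: for real symmetric matrices
$\mathbf G$ and $\mathbf H$ of the same size,
$\Tr e^{\mathbf G+\mathbf H}\le\Tr(e^{\mathbf G}e^{\mathbf H})$. Below, $\preceq$ is the positive
semidefinite order.

Put $t_{jk}=\rho\bA_{jk}/(nu)$. Then $\bP_{jk}t_{jk}^2\le\rho/(nd)\le\pmin$, and in particular
$|t_{jk}|\le1$. Define symmetric matrices of order $d_r+d_c$ by
\[
\bF_{jk}=\begin{pmatrix}0&e_je_k^\top\\ e_ke_j^\top&0\end{pmatrix},\qquad
\bZ_i=\eta_i\,t_{j_ik_i}\bF_{j_ik_i}.
\]
The largest eigenvalue of $\sum_i\bZ_i$ is $\rho\|\bS\|_\op/u$. The matrix $\bF_{jk}^2$ is diagonal,
with ones in positions $j$ and $d_r+k$ and zeros elsewhere. Hence $\|\bF_{jk}\|_\op=1$ and
$\sum_{j,k}\bF_{jk}^2\preceq d\,\bI$.

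For $|x|\le1$, the exponential series gives $e^{\eta_ix}\le1+\eta_ix+x^2(e^{|\eta_i|}-1)$, so
$\E e^{\eta_ix}\le1+x^2$. Apply this to the eigenvalues of $t_{jk}\bF_{jk}$ and average over the
position:
\[
\E e^{\bZ_i}\preceq\bI+\sum_{j,k}\bP_{jk}t_{jk}^2\bF_{jk}^2\preceq\Big(1+\frac\rho n\Big)\bI .
\]
By Golden--Thompson and independence,
$\E\Tr e^{\bZ_1+\dots+\bZ_i}\le(1+\rho/n)\,\E\Tr e^{\bZ_1+\dots+\bZ_{i-1}}$. Iterating, and using
$d_r+d_c\le d^2\le e^{2\rho}$, we conclude that
\[
\E e^{\rho\|\bS\|_\op/u}\le\E\Tr e^{\bZ_1+\dots+\bZ_n}\le(d_r+d_c)\,e^{\rho}\le e^{3\rho}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Put $M=\sigma\vee n^*$. Then $\lambda=KM\sqrt l\,\delta$ and $\|\bN^*\|_F\le M/d$, and the right-hand
side of \eqref{eq:main} equals $C_1M^2l^3\tilde r\delta^2$. Recall that $1\le s\le d$.

\paragraph{The case $n\ge\rho/(\pmin d)$.}
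The variables $\eta_i=\epsilon_i\xi_i/(4\sigma s)$ are centered. They satisfy
$|\eta_i|\le\frac12\big(\frac{\epsilon_i^2}{4\sigma^2}+\frac{\xi_i^2}{4s^2}\big)$, so
$\E e^{|\eta_i|}\le2$ by convexity. Apply Lemma~\ref{lem:op} with
$\bA_{jk}=4\sigma s/\sqrt{\bW_{jk}}$ and $b=4\sigma s\sqrt l$, for which $\bS=\bSig$. By Markov's
inequality, with probability at least $1-e^{-2\rho}$,
\[
4\|\bSig\|_\op\le20\,b\sqrt{d\rho/n}=80\,\sigma s\sqrt{ld\rho/n}\le\lambda ,
\]
where the last step uses $s^2\le1/\pmin$. Together with Lemma~\ref{lem:rsc}, this shows that
Proposition~\ref{prop:det} applies with probability at least $1-2e^{-2\rho}\ge1-e^{-\rho}$. It gives
\[
\|\widehat\bB-\bB^*\|_{L^2(\Pi)}^2\le8\,l^3\tilde r\delta^2\Big(\frac{KM}{s}+256\,s\kappa\Big)^2 .
\]
We always have $s\kappa\le s\|\bN^*\|_F\le M$, which proves \eqref{eq:main}. If
$d^2\|\widehat\bN\|_\infty\le n^*$, then $s\kappa\le2sM/d^2\le2M/s$, which proves the second claim.

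\paragraph{The case $n<\rho/(\pmin d)$.}
Here $\delta>d$, and $\rho/n=\delta^2\pmin/d\le\delta^2/d^2$. Since
$\E\exp\big(\sum_i\epsilon_i^2/(4\sigma^2)\big)\le2^n$, with probability at least $1-e^{-\rho}$ we
have
\[
\frac1n\sum_i\epsilon_i^2\le4\sigma^2\Big(\log2+\frac\rho n\Big)\le\frac{8M^2\delta^2}{d^2}
\le\lambda\,\frac{M\delta}{d^2}.
\]
Then \eqref{eq:good} gives $\|\widehat\bN\|_*\le\|\bN^*\|_*+M\delta/d^2$. Also
$\|\bN^*\|_*\le\sqrt{\tilde r}M/d\le\sqrt{\tilde r}M\delta/d^2$. As $\tilde r\ge1$, it follows that
$\|\widehat\bN-\bN^*\|_F\le3\sqrt{\tilde r}M\delta/d^2$. By \eqref{eq:Q} the prediction error is at
most $9M^2l\tilde r\delta^2/s^2$, which implies both claims. \qed

\paragraph{Proof of Remark~\ref{rem:variance}.}
In the first case above, the tail assumption on the noise served only to show that
$4\|\bSig\|_\op\le\lambda$. If $\xi_i=1$ and $\E\epsilon_i^2\le\sigma^2$, then
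\[
\E\|\bSig\|_F^2\le\frac{\sigma^2}{n}\sum_{j,k}\frac{\bP_{jk}}{\bW_{jk}}
\le\frac{\sigma^2l}{n\pmin}\le\frac{\lambda^2}{K^2d\rho}.
\]
Hence $\Prob(4\|\bSig\|_\op>\lambda)\le16/(K^2d\rho)\le1/(2d)$. For $\rho=\log d$, the conclusion of
Lemma~\ref{lem:rsc} fails with probability at most $d^{-2}\le1/(2d)$. The rest of the argument is
unchanged. \qed

\end{document}
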